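# The Competitive Ratio of Universal Denoising under Edit Distance for Finite-Input General-Output Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a known memoryless channel with finitely many inputs and linearly independent output densities. Under a per-symbol loss, a universal denoiser asymptotically matches the best sliding-window rule on every individual sequence. We study the same question under edit distance. If some two inputs have finite $\chi^2$-divergence in both directions, as in Gaussian noise of any variance, then no denoiser has vanishing worst-case regret, even against two fixed window rules. Nevertheless, for every channel with linearly independent densities, one randomized denoiser asymptotically comes within a factor $O(\beta^{-1}\log(2/\beta))$ of the best rule of every fixed order. Here $\beta$ is the smallest Bhattacharyya distance between two inputs, capped at 1. Every such channel requires a factor $\Omega(\beta^{-1/2})$, and Gaussian examples show that the exponent in the upper bound cannot be lowered uniformly over channels.

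## 1 Introduction

A denoiser for a finite-input, general-output (FIGO) channel recovers a string of symbols from real-valued measurements. The universal approach of Weissman et al. (2005) and Dembo and Weissman (2005) assumes nothing about the string. Its central result is that knowledge of an invertible channel suffices to do asymptotically as well as a sliding-window rule tuned to the clean data.

Park and Moon (2020) made this approach practical with the neural denoiser Gen-CUDE. Their theorem concerns a loss summed over positions, but their DNA experiments rank denoisers by an *alignment score*. Alignment is the natural criterion there, since a correct stretch of sequence remains useful when it is displaced. One might expect the theory to extend to such scores by treating long blocks as symbols. We show that it does not, and we find the guarantee that replaces it.

Our three contributions concern known memoryless channels with linearly independent densities. Each holds for Levenshtein distance and for the distance defined by longest common subsequences.

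- **Algorithm.** One randomized denoiser has asymptotic competitive ratio $O(\beta^{-1}\log(2/\beta))$ against window rules of every fixed order. The ratio depends only on the capped minimum Bhattacharyya distance $\beta$.
- **Impossibility.** If two inputs have finite $\chi^2$-divergence in both directions, ratio one is unattainable, however weak the noise. On these channels the edit distance to a known reference cannot, in the worst case, be estimated to within $o(n)$ from a noisy copy.
- **Growth of the ratio.** The optimal ratio is always $\Omega(\beta^{-1/2})$. For each $\alpha<1$, it is $\Omega(\beta^{-\alpha})$ on a suitable family of Gaussian channels.

These results are asymptotic, and the block lengths in the proofs are far too large for practice. We measure edit distance between the channel input and its reconstruction. We do not model the further conversion from homopolymer lengths to bases used in the experiments of Park and Moon.

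## 2 Notations and Problem Setting

Let $\mathcal A=\{0,\dots,M-1\}$ with $M\ge2$. An individual sequence $x\in\mathcal A^n$ passes through a known memoryless channel $\mathcal C=\{f_a\}_{a\in\mathcal A}$, giving $Y\in\mathbb R^n$. The densities are taken with respect to a $\sigma$-finite measure, so discrete outputs are allowed. The following is assumed throughout.

**Assumption 1.** The densities $f_a$ are linearly independent.

The map $\psi\mapsto(\int\psi f_b)_b$ from bounded functions to $\mathbb R^M$ is then onto. Hence there are bounded functions $\psi_a$ with $\int\psi_af_b=\mathbf 1\{a=b\}$. For a word $u$, put $\psi_u(y)=\prod_i\psi_{u_i}(y_i)$. We measure the noise by
$$\beta=\min\Big\{1,\ \min_{a\ne b}\Big(-\ln\int\sqrt{f_af_b}\Big)\Big\}>0 .$$

A *factor* of a word is a contiguous subword, and $u(p,q]=u_{p+1}\cdots u_q$. Let $\operatorname{lcs}(u,v)$ be the length of a longest common subsequence. The metric $d$ is either the Levenshtein distance, in which case we set $\iota=1$, or $|u|+|v|-2\operatorname{lcs}(u,v)$, in which case $\iota=2$. We use three standard properties.

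- **(E1)** $\max(|u|,|v|)-\operatorname{lcs}(u,v)\le d(u,v)\le |u|+|v|-2\operatorname{lcs}(u,v)$. Also, $d(u,v)$ is at least the difference in the counts of any one letter.
- **(E2)** $d(uu',vv')\le d(u,v)+d(u',v')$. Conversely, an optimal alignment of $x\in\mathcal A^n$ with $z$ gives a nondecreasing *cut map* $b$, with $b(0)=0$ and $b(n)=|z|$, such that
$$d(x,z)=\sum_ie_i,\qquad e_i=d\big(x_i,\ z(b(i-1),b(i)]\big).$$
The *offset* $o(i)=b(i)-i$ satisfies $|o(i)-o(i-1)|\le e_i$.
- **(E3)** For letters $a,a'$, the difference $d(ua,va')-d(u,v)$ is $0$ or $\iota$. It is $0$ if $a=a'$.

A window rule of order $k$ is a measurable map $g:\mathbb R^{2k+1}\to\mathcal A$. It produces the word $g(Y)$ with letters $g(Y_{i-k},\dots,Y_{i+k})$, where $Y_i=0$ outside $[1,n]$. The performance target is
$$D^k_x=\inf_g\frac1n\,\mathbb E\,d(x,g(Y)).$$
This is the target of Park and Moon with edit distance as the loss.

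A denoiser $\hat X$ is any map, possibly randomized, from $Y$ to a word of any length. A sequence of denoisers is *$\rho$-competitive* if, for every fixed $k$,
$$\limsup_{n\to\infty}\ \max_{x\in\mathcal A^n}\Big[\frac1n\,\mathbb E\,d(x,\hat X(Y))-\rho D_x^k\Big]\le0 .$$
Let $\rho^*(\mathcal C)$ be the infimum of the attainable $\rho\ge1$.

## 3 Related Work

### 3.1 Universal denoising

**DUDE** (Weissman et al., 2005) and its FIGO extension (Dembo and Weissman, 2005) attain ratio one for per-symbol losses. **Neural DUDE** (Moon et al., 2016), **CUDE** (Ryu and Kim, 2018) and **Gen-CUDE** (Park and Moon, 2020) replace counting by a trained network. **DUDE-Seq** (Lee et al., 2017) applies DUDE to sequencing errors. All of these are designed for per-symbol losses.

For such losses, Viswanathan and Ordentlich (2009) prove regret lower bounds of order $c^k/\sqrt n$, which vanish for fixed $k$. Ordentlich (2020) matches the better of any two denoisers on the binary symmetric channel. The obstructions in Gemelos et al. (2006) and Frey et al. (2026) arise when different source–channel pairs have the same output law. In our setting the channel is known and invertible. We know of no earlier competitive guarantee or impossibility theorem for denoising individual sequences under edit distance.

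### 3.2 Edit distance and testing

Andoni et al. (2010) prove query lower bounds for edit distance by recursively substituting randomly shifted words. This is the closest precedent for our lower bounds, and Lemma 6 borrows the idea. Their observer reads few symbols exactly, whereas ours sees every symbol through noise of fixed strength. Words with geometrically growing run lengths go back to Feldman (1976), and we bound their common subsequences as Bukh and Guruswami (2016) do. Cancellation of moments under random rotation is familiar from multi-reference alignment (Bandeira et al., 2020). Moment-matched priors are a standard tool in functional estimation (Lepski et al., 1999).

Our algorithm uses the diagonal monotonicity (E3) of Ukkonen (1985). It combines pairwise tests in the manner of Birgé (2006).

## 4 Main Results

### 4.1 Intuition

The usual route to universality is to estimate the loss of each rule and select the smallest estimate. Corollary 1 below rules this out for edit distance, so we compare candidates in pairs instead.

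An edit ball of radius $m$ in $\mathcal A^L$ can contain $\exp(\Omega(m\log(L/m)))$ words, so a union bound over the ball loses a logarithm. The next lemma avoids this loss. It shows that a much smaller family of *certificates* separates two distant balls. Put
$$\rho_0=128\,\beta^{-1}\ln(36/\beta).$$

**Lemma 1.** *Let $c,c'\in\mathcal A^L$ and $\Delta=d(c,c')$. There is a test, based on the channel output of an unknown word in $\mathcal A^L$, that rejects exactly one of the two candidates. A candidate within distance $\Delta/\rho_0$ of the unknown word is rejected with probability at most $e^{-\beta\Delta/8}$.*

*Proof.* Assume $\Delta>0$, and set $m=\lfloor\Delta/\rho_0\rfloor$ and $s=\lceil\Delta/4\rceil$. For each pair $x,x'\in\mathcal A^L$ with $d(x,c)\le m$ and $d(x',c')\le m$, fix cut maps $b,b'$, with costs $e_i,e_i'$ and offsets $o,o'$. The function
$$F(i)=d\big(c(0,b(i)],\ c'(0,b'(i)]\big)$$
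goes from $0$ to $\Delta$.

Call step $i$ *plain* if $e_i=e_i'=0$. Any other step changes $F$ by at most $2+e_i+e_i'\le3(e_i+e_i')$. These changes total at most $6m\le\Delta/2$. By (E3), a plain step changes $F$ by $0$ or $\iota$, and the second case forces $x_i\ne x_i'$. So at least $s$ plain steps increase $F$. Let $i_1<\dots<i_s$ be the first $s$ of them. The *certificate* of $(x,x')$ is $(i_r,x_{i_r},x'_{i_r})_{r\le s}$.

The triples $(o(i_r),\,o'(i_r),\,F(i_r)-\iota r)$ determine the certificate. Indeed, with the two offsets fixed, $i\mapsto d(c(0,i+o],c'(0,i+o'])$ is nondecreasing, and $i_r$ is the first point where it equals $F(i_r)$. The two letters can then be read from $c$ and $c'$.

The successive differences of the triples, starting from zero, form a vector in $\mathbb Z^{3s}$ of $\ell_1$-norm at most $8m$. Weight each integer vector $v$ by $t^{\|v\|_1}$, with $t=\beta/36$. Since $m\le4s/\rho_0$, the number of certificates is at most
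$$t^{-8m}\Big(\frac{1+t}{1-t}\Big)^{3s}\le\exp\big(8m\ln(36/\beta)+9ts\big)\le e^{\beta s/2}.$$

Say that $x$ *beats* $x'$ if $\prod_rf_{x_{i_r}}(Y_{i_r})\ge\prod_rf_{x'_{i_r}}(Y_{i_r})$. Reject $c'$ if some $x$ in the first ball beats every $x'$ in the second. Otherwise reject $c$.

Suppose the true word lies in one of the balls. The test can reject that ball's center only if a comparison involving the true word goes against it. Each comparison does so with probability at most $e^{-\beta s}$, by the Bhattacharyya bound. Comparisons depend only on certificates, so a union bound gives $e^{-\beta s/2}\le e^{-\beta\Delta/8}$. ∎

Lemma 1 needs candidates that are independent of the noise used to test them, and the output of a window rule is not. However, output that is aligned from far away is independent of the local noise. Output that is aligned from nearby has an almost additive loss, which can be estimated. A random choice of scale makes the intermediate offsets negligible.

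### 4.2 Algorithm Description

Fix $k$ and $\epsilon$, with $1/\epsilon$ a positive integer.

**Candidates.** Lemma 2 in Appendix A replaces the window rules by a finite set $\mathcal G$ of maps $G:\mathbb R^P\to\mathcal A^P$. Let $z^G$ be the result of applying $G$ to consecutive length-$P$ pieces of $Y$, followed by zeros beyond position $n$.

**Scales.** Choose $B_1,L_1,\dots,B_{1/\epsilon},L_{1/\epsilon}$ in this order. We require that $P\mid B_j\mid L_j$, that $\epsilon B_{j+1}\ge2L_j$, and that $L_j$ is large enough for Lemma 3. The algorithm uses one pair $(B,L)=(B_j,L_j)$. It divides the positions into $T=n/L$ blocks $I_t=((t-1)L,tL]$, and each block into sub-blocks $V$ of length $B$.

**Proposals.** A proposal for block $t$ is a pair $\alpha=(G,p)$ with $G\in\mathcal G$ and $p\in\{0,\dots,n\}$. It has a word $c_\alpha$ and an unobserved cost $\Lambda_t(\alpha)$.

- It is *far* if $|p-(t-1)L|\ge L$. Then $c_\alpha=z^G(p,p+L]$ and $\Lambda_t(\alpha)=d(x(I_t),c_\alpha)$.
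- Otherwise it is *near*. Then $c_\alpha=z^G(I_t)$ and $\Lambda_t(\alpha)=\sum_{V\subset I_t}d(x(V),z^G(V))$.

In both cases $d(x(I_t),c_\alpha)\le\Lambda_t(\alpha)\le2L$. A near cost is estimated by
$$\hat\Lambda_t(\alpha)=\sum_{V\subset I_t}\ \sum_{u\in\mathcal A^B}\psi_u(Y(V))\,\lambda_G(u),$$
where $\lambda_G(u)$ is the expected edit distance incurred by $G$ on input $u$.

**Blame.** For each unordered pair of proposals for block $t$, split $\Delta=d(c_\alpha,c_{\alpha'})$ into two nonnegative shares. The share of $\alpha$ is $\phi_t(\alpha,\alpha')$, and that of $\alpha'$ is $\phi_t(\alpha',\alpha)$.

- If both are far, run the test of Lemma 1 on $Y(I_t)$. The rejected proposal receives all of $\Delta$.
- Otherwise take a near proposal, the first in a fixed order if both are near. It receives its estimated cost, clipped to $[0,\Delta]$. The other receives the remainder.

**Paths.** A path $\pi=(G,\,p_1\le\dots\le p_T)$ selects the proposal $(G,p_t)$ for block $t$. Let $c_\pi$ be the concatenation of its words. Let $\Lambda(\pi)$ and $\Phi(\pi,\pi')$ be the sums over blocks of $\Lambda_t$ and $\phi_t$.

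> **Algorithm 1**
>
> **Input:** $Y$, $\mathcal C$, $k$, $\epsilon$.
>
> 1. Append simulated outputs of the letter 0 until every $L_j$ divides the length.
> 2. Draw $j$ uniformly and set $(B,L)=(B_j,L_j)$.
> 3. Compute all the shares $\phi_t$.
> 4. Find a distribution $\mu$ on paths that minimizes $\max_{\pi'}\mathbb E_{\pi\sim\mu}\Phi(\pi,\pi')$.
>
> **Output:** $c_{\hat\pi}$ with $\hat\pi\sim\mu$.

The paths run through a layered graph with $O(n)$ vertices per layer, and $\Phi$ is bilinear in the corresponding flows. Dualizing the inner maximum turns step 4 into a linear program whose size is polynomial in $n$ for fixed $k$ and $\epsilon$.

### 4.3 Theoretical Analysis

**Theorem 1.** *Under Assumption 1, Algorithm 1, with $k\to\infty$ and $\epsilon\to0$ sufficiently slowly, is $(4\rho_0+2)$-competitive. In particular,*
$$\rho^*(\mathcal C)\le513\,\beta^{-1}\ln(36/\beta).$$

The next result shows that a multiplicative guarantee is the right kind. It needs one more assumption, which holds for Gaussian noise of any positive variance and for binary symmetric channels with crossover probability in $(0,1/2)$.

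**Assumption 2.** There are inputs $a\ne b$ with $\chi^2(f_a\|f_b)<\infty$ and $\chi^2(f_b\|f_a)<\infty$.

**Theorem 2.** *Under Assumptions 1 and 2, there are a constant $c>0$, an order $k$, and two window rules $g_0,g_1$ of order $k$, all depending only on the channel, with the following property. For all large $n$ and every denoiser, some $x\in\mathcal A^n$ satisfies*
$$\mathbb E\,d(x,\hat X(Y))\ge\min_{\theta\in\{0,1\}}\mathbb E\,d(x,g_\theta(Y))+cn .$$
*In particular, $\rho^*(\mathcal C)>1$.*

**Corollary 1.** *Under Assumptions 1 and 2, there is $c>0$ such that, for all large $n$, some reference $r\in\mathcal A^n$ satisfies*
$$\inf_{\hat d}\ \max_{x\in\mathcal A^n}\mathbb E\,\big|\hat d(Y)-d(x,r)\big|\ge cn .$$
*The estimator $\hat d$ may depend on $r$.*

**Theorem 3.**

*(a) There is an absolute constant $c>0$ such that $\rho^*(\mathcal C)\ge c\beta^{-1/2}$ for every channel satisfying Assumption 1.*

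*(b) Let $q\ge3$, $\mathcal A=\{0,\dots,q\}$ and $f_a=\mathcal N(\cos(\pi a/q),\sigma^2)$. There is $c_q>0$ such that $\rho^*(\mathcal C)\ge c_q\,\beta^{-q/(q+2)}$ for all $\sigma>0$.*

The proofs are in the Supplementary Material. By Theorems 1 and 3(a), the optimal ratio is bounded on a family of channels satisfying Assumption 1 exactly when $\beta$ is bounded away from zero on that family. By Theorem 3(b), no bound $O(\beta^{-\alpha})$ with $\alpha<1$ holds for all channels.

As an example, take the odd-integer signal levels in the synthetic experiments of Park and Moon, with noise variance $\sigma^2$. Then $\beta=\min\{1,1/(2\sigma^2)\}$, so $1<\rho^*<\infty$ for every $\sigma>0$. For large $\sigma$, the ratio lies between constant multiples of $\sigma$ and $\sigma^2\log\sigma$, whatever the alphabet size.

## 5 Conclusion

Under Assumptions 1 and 2, scoring by edit distance makes vanishing regret impossible for individual sequences. Under Assumption 1 alone, a constant competitive ratio remains attainable, and its worst-case exponent in $1/\beta$ is one. We have not determined the exponent for a given constellation, such as the binary Gaussian channel. It also remains open whether ratio one is possible on mildly noisy channels that violate Assumption 2, such as erasure channels.

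# Supplementary Material

## Appendix A: Proof of Theorem 1

**Lemma 2.** *Let $P=(k+1)/\epsilon$. There is a finite set $\mathcal G$ of maps $\mathbb R^P\to\mathcal A^P$ such that, whenever $P\mid n$ and $x\in\mathcal A^n$, some $G\in\mathcal G$ has $\mathbb E\,d(x,z^G)\le n(D_x^k+7\epsilon)$.*

*Proof.* Every measurable map $\mathbb R^P\to\mathcal A^P$ induces a stochastic matrix from clean pieces to reconstructed pieces. These matrices form a bounded subset of a finite-dimensional space. Choose a finite $\mathcal G$ whose matrices are $\epsilon$-dense among them, in total variation for each row.

Take a rule $g$ whose normalized expected loss is within $\epsilon$ of $D_x^k$. Applying $g$ separately to each length-$P$ piece changes at most $2k$ letters per piece, at total cost at most $4\epsilon n$. The reconstructed pieces are now independent. They can therefore be coupled with those of some $G\in\mathcal G$ so that each differs with probability at most $\epsilon$. This costs at most $2\epsilon n$ in expectation. ∎

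**Lemma 3.** *Fix $\mathcal G$, $\epsilon$ and $B$, and let $L$ be a sufficiently large multiple of $B$. For every $x\in\mathcal A^{TL}$, with probability at least $1-|\mathcal G|^2e^{-T}$,*
$$\Phi(\pi,\pi')\le\rho_0\Lambda(\pi)+3\epsilon n\quad\text{for all paths }\pi,\pi'.\tag{1}$$

*Proof.* Fix two paths. Call block $t$ *unfair* if one of its two proposals $\alpha$ receives a share larger than $\rho_0\Lambda_t(\alpha)+\epsilon L$. We first bound the probability of this event, conditionally on the outputs outside $I_t$.

Suppose both proposals are far. Their words are fixed by the conditioning. Unfairness requires that $\Delta>\epsilon L$ and that a word within $\Delta/\rho_0$ of $x(I_t)$ is rejected. By Lemma 1, this has probability at most $2e^{-\beta\epsilon L/8}$.

Otherwise, let $\alpha$ be the near proposal that determines the split, and suppose $|\hat\Lambda_t(\alpha)-\Lambda_t(\alpha)|\le\epsilon L$. Its share is at most $\Lambda_t(\alpha)+\epsilon L$. Since $\Delta\le\Lambda_t(\alpha)+\Lambda_t(\alpha')$, the other share is at most $\Lambda_t(\alpha')+\epsilon L$. The estimation error is a sum of $L/B$ independent centered terms, bounded independently of $L$, so Hoeffding's inequality applies. In both cases the conditional probability of unfairness is at most $2e^{-cL}$, with $c>0$ independent of $L$ and $x$.

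The event that block $t$ is unfair depends on that block and at most four others. Join $t$ to those blocks. Every subgraph of the resulting graph has average degree at most 8, so the graph is 9-colorable. Hence, if more than $\epsilon T$ blocks are unfair, there is an independent set of at least $\epsilon T/9$ unfair blocks. For a fixed independent set, the events are conditionally independent given the outputs on the remaining blocks.

There are at most $|\mathcal G|\binom{n+T}{T}\le|\mathcal G|(e(L+1))^T$ paths. For large $L$, the probability that some pair has more than $\epsilon T$ unfair blocks is therefore at most
$$|\mathcal G|^2\,(e(L+1))^{2T}\,2^T\,(2e^{-cL})^{\epsilon T/9}\le|\mathcal G|^2e^{-T}.$$
An unfair block contributes at most $2L$ to $\Phi$, which gives (1). ∎

**Lemma 4.** *For every $x$, $Y$ and $G$, the average of $\min_\pi\Lambda(\pi)$ over the scale $j$ is at most $2d(x,z^G)+4\epsilon n$.*

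*Proof.* Take an optimal cut map $b$ for $x$ and $z^G(0,n]$. Use the path with $p_t=b((t-1)L)$, and let $d_t=\sum_{i\in I_t}e_i$.

For a far proposal, the aligned factor of $z^G$ has length within $d_t$ of $L$, so $\Lambda_t\le2d_t$. The same bound holds trivially whenever $d_t\ge L$.

In every remaining block, $|o(i)|<2L$ throughout. Consider a sub-block $V=(p,q]$ of cost $d_V=\sum_{i\in V}e_i$. For every $i\in V$,
$$d(x(V),z^G(V))\le d_V+|o(p)|+|o(q)|\le2d_V+2|o(i)|.$$
If some $i\in V$ has $|o(i)|\le\epsilon B$, use this bound. Otherwise use the bound $2B$. Summing gives
$$\Lambda(\pi)\le2d(x,z^G)+2\epsilon n+2\,\#\{i:\epsilon B<|o(i)|<2L\}.$$
The $1/\epsilon$ intervals $(\epsilon B_j,2L_j)$ are disjoint, so the last count averages to at most $\epsilon n$. ∎

**Proof of Theorem 1.** First fix $k$ and $\epsilon$. The padding in step 1 changes the loss and $nD_x^k$ by $O(1)$, so we ignore it. By (E2) and the definition of the shares,
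$$d(c_{\hat\pi},c_\pi)\le\Phi(\hat\pi,\pi)+\Phi(\pi,\hat\pi).$$
On the event (1), the optimality of $\mu$ gives, for every path $\pi$,
$$\mathbb E_\mu\, d(x,c_{\hat\pi})\le\Lambda(\pi)+2\max_{\pi'}\Phi(\pi,\pi')\le(2\rho_0+1)\Lambda(\pi)+6\epsilon n .$$
Off that event the loss is at most $2n$. Lemmas 2–4 now yield, uniformly in $x$,
$$\tfrac1n\,\mathbb E\,d(x,\hat X)\le(2\rho_0+1)(2D_x^k+18\epsilon)+6\epsilon+o(1).$$

Choose an increasing sequence $n_i$ such that, for $(k,\epsilon)=(i,1/i)$, the last term is at most $1/i$ whenever $n\ge n_i$. Use these parameters for $n_i\le n<n_{i+1}$. Since $D_x^k$ is nonincreasing in $k$, the theorem follows. ∎

## Appendix B: Tools for the Lower Bounds

Write $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. A binary word is *balanced* if it has equally many zeros and ones.

**Lemma 5.** *Let $u,v$ be cut into labeled blocks of length at most $\ell$, with label sequences $\bar u,\bar v$. Let $\lambda,\gamma\ge0$. Suppose that $\operatorname{lcs}(u',v')\le\lambda(|u'|+|v'|)+\gamma\ell$ whenever $u',v'$ are factors of differently labeled blocks. Then*
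$$\operatorname{lcs}(u,v)\le\lambda(|u|+|v|)+\gamma\ell(|\bar u|+|\bar v|)+\ell\operatorname{lcs}(\bar u,\bar v).$$

*Proof.* Group the matches of a common subsequence by the pair of blocks they join. The pairs that occur form a monotone chain, so there are at most $|\bar u|+|\bar v|$ of them. Different groups span disjoint factors of $u$ and of $v$. Pairs with different labels thus contribute at most the first two terms.

The pairs with equal labels form a bipartite graph, each of whose matchings is a common subsequence of $\bar u$ and $\bar v$. By König's theorem, at most $\operatorname{lcs}(\bar u,\bar v)$ blocks cover these pairs. Each block holds at most $\ell$ matches. ∎

The next lemma turns a small fixed statistical distance per symbol into a vanishing distance for the whole word, while keeping a linear edit distance.

**Lemma 6.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<\epsilon\le1$, and let $(Q_0,Q_1)$ be a binary-input memoryless channel with $h^2(Q_0,Q_1)\le c_0\epsilon^2$. For each $T$ there are fixed words $a^{(0)},a^{(1)}$ and random words $S^{(0)},S^{(1)}$ in $\{0,1\}^T$ such that:*

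1. *$\operatorname{lcs}(S^{(\theta)},a^{(\theta)})\ge(1-\epsilon)T$ always.*
2. *$\operatorname{lcs}(a^{(0)},a^{(1)})\le0.8\,T$.*
3. *The total variation distance between the output laws of $S^{(0)}$ and $S^{(1)}$ tends to zero as $T\to\infty$.*
4. *There are lengths $\ell_1<\ell_2<\cdots$ and sets $\mathcal W_j$ of at most $\ell_j$ balanced words of length $\ell_j$, independent of $T$. For $T\ge\ell_j$, each $a^{(\theta)}$ is a prefix of a concatenation of words from $\mathcal W_j$. Moreover, $S^{(\theta)}$ has no run of length $2\ell_1$.*

*Proof.* For $j\ge0$ put $R_j=100(j+1)^2$, so that $\sum_j1/R_j<0.0165$. Let $q_0=2$, let $q_j=R_j$ for $j\ge1$, and define
$$\Sigma_j=\{0,\dots,q_j-1\},\qquad P_j=q_jR_j^{\,q_{j+1}},\qquad m_j=2P_jR_j\lceil1/\epsilon\rceil .$$
Set $\ell_0=1$ and $\ell_{j+1}=m_j\ell_j$. For $s\in\Sigma_{j+1}$, let $w_s\in\Sigma_j^{m_j}$ be the repetition of $0^r1^r\cdots(q_j-1)^r$ with $r=R_j^s$. Its period divides $P_j$.

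Define fixed words $A_j(s)$ and random words $Z_j(s)$ of length $\ell_j$, starting from $A_0(s)=Z_0(s)=s$.

- To form $A_{j+1}(s)$, replace each letter $t$ of $w_s$ by $A_j(t)$.
- To form $Z_{j+1}(s)$, rotate $w_s$ by a uniform amount in $\{0,\dots,P_j-1\}$. Then replace each letter $t$ by an independent copy of $Z_j(t)$.

For $\ell_j\le T<\ell_{j+1}$, let $a^{(\theta)}$ be the length-$T$ prefix of $\lceil T/\ell_j\rceil$ copies of $A_j(\theta)$. Define $S^{(\theta)}$ in the same way from independent copies of $Z_j(\theta)$. All level-one words are balanced, so property 4 holds with $\mathcal W_j=\{A_j(s):s\in\Sigma_j\}$.

*Property 1.* On words of equal length, $|u|-\operatorname{lcs}(u,v)$ is a metric that is subadditive under concatenation. Its value between $Z_j(s)$ and $A_j(s)$ is at most $\ell_j\sum_iP_i/m_i\le\epsilon\ell_j/2$. The copies have total length at most $2T$, and truncation does not increase the distance, by (E3).

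*Property 2.* Let $u,v$ be factors of $w_s,w_{s'}$ with $s<s'$ in $\Sigma_{j+1}$, and put $r=R_j^s$. The word $v$ has at most $|v|/(rR_j)+2$ runs. A factor of $u$ of length $y$ contains at most $y/q_j+r$ copies of any letter. Summing over the runs of $v$ gives
$$\operatorname{lcs}(u,v)\le|u|/q_j+|v|/R_j+2r.$$
Multiply by $q_j$, add the inequality $\operatorname{lcs}(u,v)\le|v|$, and divide by $q_j+1$ to obtain
$$\operatorname{lcs}(u,v)\le\mu_j(|u|+|v|)+P_j,\qquad \mu_j=\frac1{q_j+1}+\frac1{R_j}.\tag{2}$$

We claim that factors $u,v$ of $A_j(s),A_j(s')$ with $s\ne s'$ satisfy
$$\operatorname{lcs}(u,v)\le\lambda_j(|u|+|v|)+\gamma_j\ell_j,$$
where $\lambda_0=\gamma_0=0$, $\lambda_{j+1}=\lambda_j+\gamma_j+\mu_j$ and $\gamma_{j+1}=1/R_j$. This is clear for $j=0$. For the induction step, apply Lemma 5 and (2), with $|\bar u|+|\bar v|\le(|u|+|v|)/\ell_j+4$. The additive term is
$$\ell_j(4\gamma_j+4\mu_j+P_j)\le2P_j\ell_j\le\gamma_{j+1}\ell_{j+1},$$
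which proves the claim.

Summing the recursion gives $\lambda_j\le\frac13+0.0065+2(0.0165)<0.38$. Also $\gamma_j\le0.01$. One more application of Lemma 5, now with no equal labels, gives $\operatorname{lcs}(a^{(0)},a^{(1)})\le(2\lambda_j+4\gamma_j)T\le0.8\,T$.

*Property 3.* Let $Q_{j,s}$ be the output law of $Z_j(s)$, and let $\bar Q$ be its average over $s\in\Sigma_j$. Put
$$\delta_j=\max_{s,s'}h^2(Q_{j,s},Q_{j,s'}),\qquad \varphi_s=dQ_{j,s}/d\bar Q-1.$$
Since $1+\varphi_s\le q_j$ and $h^2$ is convex,
$$\|\varphi_s\|^2_{L^2(\bar Q)}\le4q_j\,h^2(Q_{j,s},\bar Q)\le4q_j\delta_j=:\upsilon .$$

The density of $Q_{j+1,s}$ with respect to $\bar Q^{\otimes m_j}$ is
$$\sum_{I\subset[m_j]}\mathbb E_\tau\prod_{i\in I}\varphi_{w_s(i+\tau)}(y_i),$$
where $\tau$ is the rotation. The terms are orthogonal, and term $I$ has squared norm at most $\upsilon^{|I|}$. Each letter of the rotated word is uniform on $\Sigma_j$, so the terms with $|I|=1$ vanish. Thus, if $m_j\upsilon\le1$,
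$$\chi^2(Q_{j+1,s}\|\bar Q^{\otimes m_j})\le\sum_{r\ge2}\binom{m_j}{r}\upsilon^r\le(m_j\upsilon)^2.$$
Using $h^2\le\chi^2$ and the triangle inequality for $h$, we get
$$\delta_{j+1}\le(8q_jm_j\delta_j)^2.$$
This is trivially true when $m_j\upsilon>1$.

Since $\ln(8q_im_i)\le\ln(1/\epsilon)+O((i+1)^3)$, iteration gives
$$\delta_j^{\,2^{-j}}\le\delta_0\prod_{i\ge0}(8q_im_i)^{2^{-i}}\le C\delta_0\epsilon^{-2}$$
for an absolute constant $C\ge1$. With $c_0=1/(2C)$ we have $\delta_j\le2^{-2^j}$. The word $S^{(\theta)}$ uses at most $m_j$ independent copies. Hence the squared Hellinger distance between the two output laws is at most $m_j\delta_j$, which tends to zero. ∎

We next show that window rules can print such references. A *regular pair* consists, for each large $n$, of random words $X^{(0)},X^{(1)}$ and fixed references $r^{(0)},r^{(1)}$ in $\mathcal A^n$, subject to two conditions.

- **(R1)** For some constant $C_0$, every $C_0$ consecutive letters of $X^{(\theta)}$ include a nonzero letter.
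- **(R2)** For arbitrarily large $\ell$, there is a dictionary of at most $\ell$ words of length $\ell$, independent of $n$. As $n\to\infty$, it contains all but $O(1)$ of the consecutive length-$\ell$ segments of both references.

Let $\Theta$ be an independent fair bit and let $X=X^{(\Theta)}$. Define
$$\mathsf B_n=\inf_{\hat X}\tfrac1n\,\mathbb E\,d(X,\hat X(Y)),\qquad \mathsf R_n=\tfrac1n\,\mathbb E\,d(X,r^{(\Theta)}).$$

**Lemma 7.** *For a regular pair and any $\zeta>0$, there are an order $k$, window rules $g_0,g_1$, and a modification $X'$ of $X$ with output $Y'$ such that, for large $n$,*
$$\inf_{\hat X}\tfrac1n\,\mathbb E\,d(X',\hat X(Y'))\ge\mathsf B_n-\zeta,\qquad \tfrac1n\,\mathbb E\,d(X',g_\Theta(Y'))\le\mathsf R_n+\zeta .$$

*Proof.* Take a large $\ell$ from (R2), and put $w=\lceil\sqrt\ell\rceil$ and $t=\lceil2\log_2\ell\rceil$. On all but $O(1)$ segments, the two reference words together are specified by bits $s_1,\dots,s_t$. Overwrite the start of each such segment of $X$ by the header
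$$0^w\,s_1^{2w}\cdots s_t^{2w},$$
whose length is $W=w(2t+1)=o(\ell)$. This defines $X'$, and $d(X,X')\le2Wn/\ell$. The headers are deterministic and do not depend on $\Theta$, so $Y'$ can be simulated from $Y$. This proves the first inequality.

Call $p$ a *trigger* if
$$\sum_{i=p+1}^{p+w}\psi_0(Y_i')\ge\Big(1-\frac1{3C_0}\Big)w .$$
By (R1) and Hoeffding's inequality, each of the following holds except with probability $e^{-\Omega(w)}$. If $X'(p,p+w]=0^w$, then $p$ is a trigger. If this factor equals $1^w$ or avoids all headers, then $p$ is not a trigger. Call a trigger a *start* if there is no trigger in the preceding $\ell/2$ positions.

At position $i$, the rule $g_\theta$ finds the latest start $p\in[i-\ell,i)$. It decodes $s_u=0$ exactly when $p+2wu$ is a trigger. It then prints letter $i-p$ of the decoded word of $r^{(\theta)}$. If any step fails, it prints 0. Order $k=2\ell$ suffices.

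Consider a segment $(p_0,p_0+\ell]$ that has a header, as do its two neighbors. With probability $1-O(\ell)e^{-\Omega(w)}$, all the above statements about triggers hold on these three segments. Then there is exactly one start $p$ in $(p_0-w,\,p_0+\ell-w]$, and it lies in $(p_0-w,p_0]$. The interval used to decode $s_u$ lies inside the run $s_u^{2w}$, so all bits are decoded correctly. The first $\ell-w$ printed letters are therefore a factor of the correct word, and the segment costs at most $2w$.

For large $\ell$, and then large $n$, we get $\mathbb E\,d(g_\theta(Y'),r^{(\theta)})\le\zeta n/2$ conditionally on every value of $X'$. The triangle inequality gives the second claim. ∎

## Appendix C: Proof of Theorem 2 and Corollary 1

Relabel the inputs so that Assumption 2 holds for 0 and 1. Lemma 6 needs a very noisy channel, and we build one from long periodic blocks with a few defects. The defects are too rare to be located, but they determine the best *length* for the reconstruction of a block.

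Put $\omega=100$, $\xi_0=\omega\,10\,\omega$ and $\xi_1=\omega\,1000\,\omega$, and let $j_0=1$ and $j_1=-1$. A *slot* is one of the following words of length 30:
$$\omega^{10},\qquad \xi_0^3\omega^2\ \ (\text{a defect of type }0),\qquad \xi_1^3\ \ (\text{a defect of type }1).$$
They contain 20, 19 and 21 zeros respectively.

Three insertions or deletions of zeros turn a defect of type $s$ into $\omega^{10+j_s}$. Four insertions or deletions turn it into $\omega^{10}$. For this, repair two copies of $\xi_s$ as before. In the third copy, delete the middle $10$ if $s=0$, or extend $1000$ to $100100$ if $s=1$.

A *block* $U$ consists of $1^N$, a *body* of $N$ slots, and $1^N$. Its length is $32N$. Let $K_s$ count its defects of type $s$, and put
$$K=K_0+K_1,\qquad J=K_0-K_1,\qquad F(U,j)=3K+|j-J| .$$
The body has $20N-J$ zeros.

Fix $\eta=10^{-3}$. There are finitely supported laws $\nu_0,\nu_1$ on the nonnegative integers with equal first four moments and $\nu_s(s)\ge1-\eta$. To see this, use Lagrange interpolation to write $p(1)=\sum_{i=0}^4\lambda_i\,p(ib)$ for all polynomials $p$ of degree at most four. As the integer $b$ grows, $\lambda_i\to\mathbf 1\{i=0\}$. Move the negative terms to the left and normalize both sides.

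Define a block law $\mathsf P_s$ by drawing $K_s\sim\nu_1$ and $K_{1-s}\sim\nu_0$ independently and placing the defects in uniformly random distinct slots. Then $K\le\kappa$ for an absolute constant $\kappa\ge1$. By symmetry, $\bar F=\mathbb E_{\mathsf P_s}F(U,j_s)$ does not depend on $s$.

Let $c^{(s)}=1^N\omega^{10N+j_s}1^N$. Repair pairs of opposite defects with three edits each, and the other $|J|$ defects with four edits each. This shows that
$$d(U,c^{(s)})\le3K+|J|+3\le F(U,j_s)+4.$$
With probability at least $1-2\eta$, the block has just one defect, of type $s$. In that case $J=j_s$ and $d(U,c^{(s)})\le3=F(U,j_s)$. Consequently,
$$\mathbb E_{\mathsf P_s}\,d(U,c^{(s)})\le\bar F+8\eta,\tag{3}$$
$$\mathbb E_{\mathsf P_s}F(U,j)\ge\bar F+(1-4\eta)\,|j-j_s|\quad\text{for all real }j.\tag{4}$$

**Lemma 8.** *Let $Q_s$ be the output law of $U\sim\mathsf P_s$. As $N\to\infty$:*

*(a) $h^2(Q_0,Q_1)=O(N^{-5/2})$.*

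*(b) Under $\mathsf P_s$, the expected total variation distance between the posterior and the prior of $(K_0,K_1)$ is $O(N^{-1/2})$.*

*(c) Under $\mathsf P_s$, $\mathbb E\max_i\Pr(\text{slot }i\text{ is a defect}\mid\text{output})=O(N^{-1/2})$.*

*Proof.* Take densities and norms relative to the output law of the defect-free block. Let $1+\varphi_s$ be the likelihood ratio of a defect of type $s$ against $\omega^{10}$. By Assumption 2, $\varphi_s$ is centered and square integrable. Given $(K_0,K_1)$, the output density is
$$\sum_{I_0\cap I_1=\emptyset}\frac{(K_0)_{|I_0|}(K_1)_{|I_1|}}{(N)_{|I_0|+|I_1|}}\prod_{i\in I_0}\varphi_0(y_i)\prod_{i\in I_1}\varphi_1(y_i),$$
where $(\cdot)_r$ is a falling factorial and $y_i$ is the output of slot $i$.

Terms with different unions $I_0\cup I_1$ are orthogonal. Hence the part of degree $r$ has $L^2$-norm $O(N^{-r/2})$, and it vanishes for $r>\kappa$. Every conditional density is thus within $O(N^{-1/2})$ of 1, which proves (b). After averaging over the counts, the parts of degree at most four agree under $\mathsf P_0$ and $\mathsf P_1$. Since $h^2$ is at most the $L^1$-distance, (a) follows.

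For (c), let $p_i(y)$ be the joint density of the output and the event that slot $i$ is a defect. That event has probability at most $\kappa/N$, and the output density of each block with $K\le\kappa$ has bounded norm. So $\|p_i\|_2=O(1/N)$, and
$$\int\max_ip_i\le\Big(\sum_i\|p_i\|_2^2\Big)^{1/2}=O(N^{-1/2}).\qquad∎$$

Fix an integer $H$. From a binary word $z$, remove all maximal runs of at least $2H+2$ ones. The remaining pieces that have at least $20N-\kappa-H$ zeros are the *cores* of $z$. Let $\#_0(w)$ count the zeros of a core $w$, and let $j(w)$ be $(\#_0(w)-20N)/2$ clipped to $[-\kappa,\kappa]$.

**Lemma 9.** *Let $N$ be large in terms of $H$. Each core $w$ can be assigned a set $E(w)$ of slots, depending only on $w$, such that the following holds. Suppose a block $U$ with $K\le\kappa$ and a factor $z'$ of $z$ satisfy $d(U,z')\le H$. Then:*

*(a) $z'$ contains exactly one core $w$ of $z$. Adjacent factors of this kind contain consecutive cores.*

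*(b) $|E(w)|$ is bounded in terms of $H$ alone.*

*(c) If $U$ has no defect in $E(w)$, then $d(U,z')\ge F(U,j(w))$.*

*Proof.* In this proof, $O(1)$ may depend on $H$. By (E2), write $z'=p\,y\,p'$, with the three parts optimally aligned to $1^N$, the body and $1^N$.

The body contains no $11$, and an edit creates at most two occurrences of $11$. So $y$ has no run of $2H+2$ ones. The words $p,p'$ have at most $H$ zeros in total and at least $N-H$ ones each, so both contain such a run. Hence all zeros of $y$ lie in one core $w$ inside $z'$, and at most $H$ zeros of $z'$ lie outside it. This proves (a).

The endpoints of $w$ and $y$ differ by $O(1)$, so $d(w,\omega^{10N})=O(1)$. Call $11$, $101$ and $000$ *forbidden*. They do not occur in $\omega^{10N}$, so they occur $O(1)$ times in $w$. The factor aligned to slot $i$ lies within some distance $R=O(1)$ of position $30i$, counted from the start of $w$. Let $E(w)$ consist of the slots $i$ for which $[30i-R,30i+R]$ extends beyond $w$ or contains a forbidden word. This gives (b).

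For (c), we first show that if a binary word $y'$ has no forbidden factor and $\delta=\#_0(y')-\#_0(\xi_s)$, then
$$d(\xi_s,y')\ge1+\tfrac12|\delta-j_s| .\tag{5}$$
The distance is at least $\max(1,|\delta|)$, so (5) holds when the distance is three or more.

If the distance is two, we need only exclude $\delta=-2j_s$. Two edits that both remove zeros from $\xi_0$ leave $101$ or create $11$. Two edits that both add zeros to $\xi_1$ leave $000$.

If the distance is one, we need $\delta=j_s$. In $\xi_0=10010100$ the edit must destroy $101$. Deleting either of its ones creates $000$. Inserting a one inside it, or deleting or flipping its zero, creates $11$. So the edit adds a zero. In $\xi_1$ the edit must destroy $000$. Inserting a one there creates $101$, so the edit removes a zero. This proves (5).

Now cut the body into its $3K$ factors $\xi_s$ and the remaining pieces, and cut $y$ accordingly. If no defect lies in $E(w)$, then (5) applies to each factor $\xi_s$. Every other piece costs at least the change in its number of zeros. Every zero of $w$ lying in $p$ or $p'$ costs at least one. The numbers $j_s$ in (5) sum to $3J$, so
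$$d(U,z')\ge3K+\tfrac12\big|\#_0(w)-(20N-J)-3J\big|\ge F(U,j(w)).\qquad∎$$

**Proof of Theorem 2.** Put $C_1=4\kappa+2$, so that $C_1\ge\bar F+1$. Choose an integer $m$ with
$$5\kappa\sqrt{\ln(4em)/(2m)}\le\eta,\tag{6}$$
and set $H=C_1m$. Then fix a large $N$ and put $\epsilon=\eta/(100N)$. By Lemma 8(a), Lemma 6 applies to $(Q_0,Q_1)$ with this $\epsilon$.

Let $T$ be the largest multiple of $m$ with $32NT\le n$, and let $S=S^{(\Theta)}$. Given $S$, draw independent blocks $U_t\sim\mathsf P_{S_t}$, and put $X=U_1\cdots U_T$. Form $r^{(\theta)}$ by replacing each letter $s$ of $a^{(\theta)}$ by $c^{(s)}$.

The words $c^{(s)}$ have lengths $32N\pm3$, and the words of $\mathcal W_j$ are balanced. So $X$ and the references have length $n+O(1)$. We pad with ones or truncate to length $n$, and ignore the resulting $O(1)$ changes. This is a regular pair, with dictionaries of word length $32N\ell_j$. By (3) and property 1 of Lemma 6,
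$$\mathbb E\,d(X,r^{(\Theta)})\le T(\bar F+8\eta)+2\epsilon T(32N+3)\le T(\bar F+9\eta).\tag{7}$$

It remains to bound the Bayes risk from below. It suffices to consider a deterministic output $z=\hat X(Y)$. We may assume that $z$ is binary, since replacing other letters by 1 cannot increase its distance to $X$. We may also assume that $\#_0(z)\le(20N+\kappa+C_1)T$. Otherwise $d(X,z)>C_1T$, and the defect-free word, at distance at most $4\kappa T$, does better.

Thus $z$ has at most $1.01\,T$ cores. Label a core 0 if $j(w)>0$, and 1 otherwise. Let $\hat S$ be the word of labels, which is a function of $Y$.

Cut $z$ optimally along the blocks of $X$, and collect the blocks in consecutive groups of $m$. Call a group *good* if its cost is at most $H$, and *bad* otherwise. Let $\Gamma$ record which groups are good, together with the indices of the cores of their first blocks. It takes at most $2^{T/m}(2em)^{T/m}$ values. By Lemma 9(a), the pair $(Y,\Gamma)$ determines the core $w_t$ of every block in a good group.

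Put $\Psi_t=C_1$ in bad groups. In good groups, put
$$\Psi_t=F(U_t,j(w_t))\,\mathbf 1\{U_t\text{ has no defect in }E(w_t)\}\in[0,5\kappa].$$
By Lemma 9(c), $d(X,z)\ge\sum_t\Psi_t$.

The blocks are independent given $(Y,S)$, so
$$\sum_tI(U_t;\Gamma\mid Y,S)\le I(U_1,\dots,U_T;\Gamma\mid Y,S)\le T\,\frac{\ln(4em)}m .$$
In computing $\mathbb E\Psi_t$, replace the law of $U_t$ given $(Y,S,\Gamma)$ by its law given $(Y,S)$. By Pinsker's inequality, Jensen's inequality and (6), the total error is at most $\eta T$.

Next, drop the indicator and replace the posterior of the defect counts by their prior under $\mathsf P_{S_t}$. By Lemmas 8(b), 8(c) and 9(b), the total error is $O(N^{-1/2})T$, which is at most $\eta T$ for large $N$.

We can now apply (4). A block in a bad group, or one whose core has a label different from $S_t$, contributes at least $\bar F+1-4\eta$. The other blocks contribute at least $\bar F$ each, and they form a common subsequence of $S$ and $\hat S$. Hence
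$$\mathbb E\,d(X,z)\ge T(\bar F-2\eta)+(1-4\eta)\big(T-\mathbb E\operatorname{lcs}(S,\hat S)\big).\tag{8}$$

For every value of $\hat S$, the letters of $\hat S$ matched to both $a^{(0)}$ and $a^{(1)}$ form a common subsequence of those two words. Therefore
$$\operatorname{lcs}(a^{(0)},\hat S)+\operatorname{lcs}(a^{(1)},\hat S)\le|\hat S|+\operatorname{lcs}(a^{(0)},a^{(1)})\le1.81\,T .$$
Properties 1 and 3 of Lemma 6 give
$$\mathbb E\operatorname{lcs}(S,\hat S)\le(0.905+\epsilon+o(1))T\le0.91\,T.$$
So the right side of (8) exceeds that of (7) by at least $0.07\,T$. For large $n$,
$$\mathsf B_n-\mathsf R_n\ge\frac1{500N}.\tag{9}$$

Apply Lemma 7 with $\zeta=1/(2000N)$. Averaged over $(X',\Theta)$, every denoiser loses at least $n/(1000N)$ more than $g_\Theta$. Some value $(x,\theta)$ attains at least this average. Thus the theorem holds with $c=1/(1000N)$. Since $D_x^k\le2$, we also get $\rho^*\ge1+c/2$. ∎

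**Proof of Corollary 1.** Suppose that, for some large $n$, both $d(x,r^{(0)})$ and $d(x,r^{(1)})$ could be estimated with mean absolute error at most $n/(2000N)$ for every $x$. The denoiser that outputs the reference with the smaller estimate would then give $\mathsf B_n\le\mathsf R_n+1/(1000N)$. This contradicts (9). ∎

## Appendix D: Proof of Theorem 3

**Lemma 10.** *Let $0<\epsilon\le0.01$. Suppose that a regular pair has $\mathsf R_n\le4\epsilon$ and $\operatorname{lcs}(r^{(0)},r^{(1)})\le0.8n+O(1)$. Suppose also that the total variation distance between its two output laws tends to zero. Then $\rho^*\ge0.015/\epsilon$.*

*Proof.* By (E1), every word $z$ has $d(r^{(0)},z)+d(r^{(1)},z)\ge0.2n-O(1)$. Coupling the two outputs shows that $\mathbb E\,d(r^{(\Theta)},\hat X)\ge(0.1-o(1))n$ for every denoiser. So $\mathsf B_n\ge0.06-o(1)$.

Average the definition of $\rho$-competitiveness over the word $X'$ of Lemma 7. This gives $0.06-\zeta\le\rho(4\epsilon+\zeta)$ for every $\zeta>0$. ∎

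**Proof of Theorem 3.** Since $\rho^*\ge1$, it suffices in both parts to treat small $\beta$.

(a) Relabel so that the inputs 0 and 1 attain $\beta$. Then $h^2(f_0,f_1)=2(1-e^{-\beta})\le2\beta$. Apply Lemma 6 with $T=n$ and $\epsilon=\sqrt{2\beta/c_0}$. The words $X^{(\theta)}=S^{(\theta)}$ and $r^{(\theta)}=a^{(\theta)}$ satisfy the hypotheses of Lemma 10.

(b) Gaussian densities with distinct means and equal variance are linearly independent. For large $\sigma$ we have $\beta=(1-\cos(\pi/q))^2/(8\sigma^2)$.

Let $m=q\lceil1/\epsilon\rceil$. For $s\in\{0,1\}$ and $\tau\in\{0,\dots,q-1\}$, let $v_{s,\tau}\in\mathcal A^m$ be the word whose $i$th letter has output mean $\cos(\pi(2i+2\tau+s)/q)$. It is a rotation of $v_{s,0}$, and all its letters have parity $s$. Let $Q_s$ be its output law for uniform $\tau$, and let $p_s$ be the density of $Q_s$ with respect to $Q=\mathcal N(0,\sigma^2I_m)$.

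Put $t=m/(2\sigma^2)$. Since $q\ge3$, two mean vectors with phase difference $\pi j/q$ have inner product $\frac m2\cos(\pi j/q)$. Hence, for $t\le1$,
$$\int(p_0-p_1)^2\,dQ=\frac2q\sum_{j=0}^{2q-1}(-1)^je^{t\cos(\pi j/q)}\le4\sum_{r\ge q}\frac{t^r}{r!}\le t^q .$$
The first inequality holds because the alternating sum annihilates trigonometric polynomials of degree less than $q$.

The mean vectors average to zero over $\tau$, so Jensen's inequality gives $p_0\ge e^{-t/2}\ge\frac12$. Therefore
$$h^2(Q_0,Q_1)\le2t^q\le2\Big(\frac q{\epsilon\sigma^2}\Big)^q .$$
Take $\epsilon=C_q\,\sigma^{-2q/(q+2)}$, with $C_q$ large enough that the right side is at most $c_0\epsilon^2$. For large $\sigma$, this choice also gives $\epsilon\le0.01$ and $t\le1$.

Apply Lemma 6 to $(Q_0,Q_1)$ with $T=\lfloor n/m\rfloor$. Form $X^{(\theta)}$ by replacing each letter $s$ of $S^{(\theta)}$ by $v_{s,\tau}$, with independent uniform rotations. Form $r^{(\theta)}$ by replacing each letter $s$ of $a^{(\theta)}$ by $v_{s,0}$. Pad both with ones. This is a regular pair, and
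$$d(X^{(\theta)},r^{(\theta)})\le2qT+2\epsilon mT\le4\epsilon n .$$
The words $v_{0,0}$ and $v_{1,0}$ share no letter. So Lemma 5, with $\lambda=\gamma=0$, gives $\operatorname{lcs}(r^{(0)},r^{(1)})\le0.8n+O(1)$. Lemma 10 now yields
$$\rho^*\ge0.015/\epsilon\ge c_q\,\beta^{-q/(q+2)}.\qquad∎$$
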